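# Competitive Equilibrium from Mistake Bounds: Optimal Regret for Markov Exchange Economy

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov exchange economy (MEE) couples $N$ trading agents with a planner who steers their endowments over $H$ steps. For $K$ episodes with exactly observed utilities, Liu, Lu, Wang, Jordan and Yang (2022) bound the fair-division regret by $\widetilde O(NH\sqrt{d\iota K})$, where $d$ is an eluder dimension and $\iota$ a log covering number. For concave, strictly increasing utilities, we reduce this to $O(NH\min\{d,\iota\})$, which is optimal up to an absolute constant. The numbers of episodes and goods enter only through the scale at which $d$ and $\iota$ are measured. For the joint regret of planner and agents, we obtain a bound with a nearly optimal leading term, and a second bound free of the eluder dimension of the utilities. The main tool converts any online predictor of utility values into a market whose expected equilibrium loss is at most 12 per prediction mistake, plus an arbitrarily small error.

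## 1. Introduction

A platform that shares resources among users has two tasks. It must find prices and allocations that the users accept, and it must take decisions that determine what there will be to share later. Liu et al. (2022) model these tasks as a Markov exchange economy. The agents should reach a competitive equilibrium (CE) at each step, and the planner should maximize their total utility. Neither utilities nor dynamics are known in advance.

Their main online result, Theorem 3.4, bounds two regrets of an optimistic algorithm, `MOLM`. Both bounds grow as $\sqrt K$ and involve the eluder dimension of the utility class. Consider, however, a user whose utility grows linearly in $L$ resources until her job is complete. Such utilities have $L$ parameters, but their eluder dimension is exponential in $L$ (Appendix B). This raises a question.

*Is learning a competitive equilibrium any harder than learning to predict the agents' utility values?*

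There are three obstacles. First, an equilibrium asserts something about every affordable bundle, including bundles too large to be allocated and observed. Second, good predictors and optimistic estimates are usually not concave, so the predicted economy may have no CE. Third, each agent reports one number per step, and the state may never recur, so her marginal utilities cannot be measured one good at a time.

We show that the answer is no. We decode marginal utilities from the predictor by a median rule, solve the first-order equilibrium conditions, and perturb the allocation slightly. If an agent is far from her best response, the perturbed bundle exposes a prediction mistake with proportionate probability.

**Contributions.** Write $d_{\mathcal U},d_{\mathcal P}$ for the eluder dimensions of the utility and transition classes, $d$ for their maximum, and $\iota_{\mathcal U},\iota_{\mathcal P}$ for their log covering numbers. Let $C_{\rm cov}$ be the state coverability coefficient. Up to constants and logarithms, the bounds compare as follows.

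| Regret | Liu et al. (2022) | This paper |
|---|---|---|
| Fair division | $NH\sqrt{d\,\iota_{\mathcal U}K}$ | $NH\min\{d_{\mathcal U},\iota_{\mathcal U}\}$ |
| Joint, utility term | $NH\sqrt{d\,\iota_{\mathcal U}K}$ | $\min\{NHd_{\mathcal U},\,N\sqrt{C_{\rm cov}\iota_{\mathcal U}H^3K}\}$ |
| Joint, transition term | $N\sqrt{d\,\iota_{\mathcal P}H^4K}$ | $N\sqrt{d_{\mathcal P}\iota_{\mathcal P}H^3K}$ |

Our main result is the first row (Theorem 3.1), with a matching lower bound (Theorem 3.3). Theorem 3.2 gives the other two rows. The last row adapts known techniques for Markov decision processes (MDPs), and we claim no novelty for that rate.

We keep the feedback model and both regret definitions of Liu et al. Their CE oracle is replaced by concavity and positive supply, and the Pareto-efficiency guarantee also needs strict monotonicity. Section 2.4 shows that some such hypotheses are necessary. Our complexity measures are taken at a polynomially finer scale than theirs, which affects only logarithms in their examples.

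### 1.1. Related Work

**Learning in exchange economies.** The closest work is Liu et al. (2022), and we know of no later improvement of their theorem. Guo et al. (2021) introduced the equilibrium and fair-division losses for a static economy with noisy generalized linear utilities. Jalota et al. (2023) use regression oracles to learn a clearing price from observed supply.

**Exact feedback.** Optimism with exact observations is known to give regret linear in the eluder dimension (Wen & Van Roy, 2013). The proper baseline for the first row is therefore $NHd_{\mathcal U}$, available when the optimistic economy has a CE (Remark 3.5). Our bound can be exponentially smaller. Our predictor is the algorithm of Littlestone (1988), in a real-valued form close to that of Attias et al. (2023).

**Bandits and convexity.** Reductions from decision making to online regression are due to Foster & Rakhlin (2020) and Foster et al. (2021), among others. For noisy or adversarial convex bandits, regret bounds have order $\mathrm{poly}(L)\sqrt K$ (Bakhtiari et al., 2026). We borrow random one-point probes from Flaxman et al. (2005). That a convex function is nearly affine on most small cubes is used by Lee et al. (2018), and our median rule is a real-valued form of majority decoding (Reed, 1954). The fixed-point arguments follow Arrow & Debreu (1954), Negishi (1960) and Balasko (1979).

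**Reinforcement learning.** Sharp horizon dependence is known for linear mixture MDPs (Zhou et al., 2021) and general model classes (Huang et al., 2023; Wang et al., 2024). We follow the likelihood approach of Wang et al. Our second planner combines feel-good sampling and decoupling (Zhang, 2022) with coverability (Xie et al., 2023).

**Notations.** We write $[n]=\{1,\dots,n\}$ and $t^+=\max\{t,0\}$. The all-ones vector is $\mathbf 1$, and vector inequalities are coordinatewise. The letter $C$ denotes absolute constants. As usual, we assume that the maxima in the algorithm are attained and that all selections are measurable.

## 2. Preliminaries

### 2.1. Markov Exchange Economy

There are $N$ agents, $L$ goods and $H$ steps. A state $s\in\mathcal S$ consists of a context and endowments $e_1,\dots,e_N\in[0,1]^L$. At step $h$, agent $i$ receives a bundle $x_i\in[0,1]^L$ and obtains utility $u_{h,i}(s,x_i)\in[0,1]$. An allocation is *feasible* if $\sum_i x_i\le\sum_i e_i$. The planner takes an action $b\in\mathcal B$, and the next state has law $P_h(\cdot\mid s,b)$, whatever the allocation.

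A planner policy $\pi$ assigns an action to each $(h,s)$. An agents' policy $\nu$ assigns bundles $\nu_{h,i}(s)$ and prices $\nu_h^{\mathbf p}(s)\in[0,1]^L$. We often abbreviate the pair $(h,i)$ by $j$.

### 2.2. Social Welfare Maximization with Competitive Equilibrium

The best-response utility at prices $p$ is
$$\mathrm{BR}_{h,i}(s,p)=\max\{u_{h,i}(s,x):x\in[0,1]^L,\ p^\top x\le p^\top e_i\}.$$
A CE is a price vector and a feasible allocation of affordable bundles that attain these maxima. The suboptimality of Liu et al. (2022, Eq. (11)) is
$$\mathrm{SubOpt}(\pi,\nu,s_1)=\max_{\pi'}\mathbb E_{\pi'}\sum_{h,i}\mathrm{BR}_{h,i}(s_h,\nu_h^{\mathbf p}(s_h))-\mathbb E_\pi\sum_{h,i}u_{h,i}(s_h,\nu_{h,i}(s_h)).$$

### 2.3. Fair Division Property

Fix $(h,s)$ and suppress them in the notation. Let $(x,p)$ be the output of $\nu$, and let $\mathcal{PE}$ be the set of Pareto-efficient feasible allocations. The sharing-incentive and Pareto-efficiency losses are
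$$\ell^{\rm SI}=\sum_i(u_i(e_i)-u_i(x_i))^+,\qquad \ell^{\rm PE}=\inf_{w\in\mathcal{PE}}\sum_i(u_i(w_i)-u_i(x_i))^+.$$
The fair-division and equilibrium losses are
$$\ell^{\rm FD}=\max\{\ell^{\rm SI},\ell^{\rm PE}\},\qquad \ell^{\rm CE}=\sum_i(\mathrm{BR}_i(p)-u_i(x_i))^+.$$

### 2.4. General Function Approximation

**Assumption 2.1 (Realizability).** The learner knows a class $\mathcal U$ of $[0,1]$-valued functions containing every $u_j$, and a class $\mathcal P$ of kernels containing every $P_h$.

**Assumption 2.2 (Concavity and Supply).** Each true utility $u_j(s,\cdot)$ is continuous and concave. For a known $\kappa\in(0,1]$, every state satisfies $\sum_i e_i\ge N\kappa\mathbf 1$.

Other members of $\mathcal U$ need not be concave, and no smoothness or Lipschitz bound is assumed.

Liu et al. state only that profiles drawn from $\mathcal U$ have a CE. That alone cannot suffice. Take $N=H=1$, $e=(\frac12,\frac12)$, and the two utilities $(x_1-\frac12)^+$ and $(x_2-\frac12)^+$. Each has a CE, in which only the valued good has a positive price. Both vanish on all feasible bundles, while a full unit of the cheaper good is always affordable. Every algorithm that allocates feasibly therefore has expected total suboptimality at least $K/4$ over $K$ episodes on one of them.

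In fact, `MOLM` requires a CE for *pointwise maxima* of members of $\mathcal U$. This can fail even for linear utilities, such as $\frac34x_1+\frac14x_2$ and $\frac14x_1+\frac34x_2$ with the same endowment.

Bounding $\ell^{\rm PE}$ by $\ell^{\rm CE}$ needs a further hypothesis. Let two agents own $(\frac12,\frac12)$ each, and let the utility of agent $i$ be her amount of good $i$. Prices $(\frac13,\frac23)$ with bundles $(1,0)$ and $(0,\frac34)$ form a CE with $\ell^{\rm PE}=\frac14$. Strict monotonicity rules this out.

**Definition 2.3 (Eluder Dimension; Russo & Van Roy, 2013).** A sequence of points $X_1,X_2,\dots$ is $t$-independent for a class $\mathcal F$ if, for each $n$, some $f,f'\in\mathcal F$ satisfy $|f-f'|(X_n)>t$ and $\sum_{\tau<n}(f-f')^2(X_\tau)\le t^2$. The dimension $\dim_E(\mathcal F,t)$ is the greatest length of a $t'$-independent sequence over $t'\ge t$.

**Definition 2.4 (Littlestone Dimension).** Label each internal node of a complete binary tree by a point $(s,x)$, and its two outgoing edges by values that differ by more than $\eta$. A class $\mathcal F$ shatters the tree if, along each root-to-leaf path, some member of $\mathcal F$ takes exactly the values on the edges. The greatest depth of a shattered tree is $\mathrm{Ldim}_\eta(\mathcal F)$, with $\mathrm{Ldim}_\eta(\emptyset)=-1$.

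**Definition 2.5 (State Coverability).** The MEE has coverability $C_{\rm cov}\ge1$ if, for each initial state and each $h$, there is a probability measure $\mu_h$ such that the law of $s_h$ under every planner policy is at most $C_{\rm cov}\mu_h$.

Coverability involves neither bundles nor utilities. It is at most $|\mathcal S|$, and it equals 1 when the planner cannot influence the state.

## 3. Online Learning Algorithm

### 3.1. Setup and Learning Objective

**Online Learning Protocol.** Episode $k$ starts when the environment reveals $s_1^k$, which may depend on the whole past. The learner then chooses $(\pi^k,\nu^k)$, possibly at random. It observes the states, and the exact utility of each allocated bundle, as in Liu et al. (2022, Section 3.1).

**Learning Objective.** The two regrets are
$$\mathrm{Regret}_{\rm CE,SWM}(K)=\sum_{k=1}^K\mathrm{SubOpt}(\pi^k,\nu^k,s_1^k),\qquad \mathrm{Regret}_{\rm FD}(K)=\sum_{k=1}^K\mathbb E_{\pi^k}\sum_{h=1}^H\ell_h^{\rm FD}(\nu^k,s_h).$$
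We define $\mathrm{Regret}_{\rm CE}$ like $\mathrm{Regret}_{\rm FD}$, with $\ell^{\rm CE}$ in place of $\ell^{\rm FD}$.

### 3.2. Algorithm: Local-Equilibrium Learning for MEE

The algorithm `LELM` takes $\epsilon\in(0,\frac13]$ and $\delta\in(0,1)$. The default choice is $\epsilon=1/(3K)$. Set
$$\omega=\frac{\epsilon\kappa}4,\qquad \rho=\epsilon\omega,\qquad a=\frac{\epsilon^3\omega^2}{L^2},\qquad \eta=\frac{\epsilon a}{L}=\frac{\epsilon^6\kappa^2}{16L^3}.\tag{1}$$
Let $\widetilde{\mathcal U}\subseteq\mathcal U$ be a smallest $\eta/2$-cover in the supremum norm. Let $\widetilde{\mathcal P}\subseteq\mathcal P$ be a smallest $\delta/(HK)$-cover in $\sup_{s,b}\|\cdot\|_1$. Let $\mathcal Z_{\mathcal P}$ consist of the maps $(s,b,V)\mapsto\int V\,dP'(\cdot\mid s,b)$ for $P'\in\mathcal P$, where $V:\mathcal S\to[0,NH]$. Define
$$M=\mathrm{Ldim}_\eta(\mathcal U),\qquad d_{\mathcal U}=\dim_E(\mathcal U,\eta/2),\qquad d_{\mathcal P}=\max\{1,\dim_E(\mathcal Z_{\mathcal P},1/K)\},$$
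$$\iota_{\mathcal U}=\log(3|\widetilde{\mathcal U}|/\delta),\qquad \iota_{\mathcal P}=\log(3H|\widetilde{\mathcal P}|/\delta).$$

**Prediction Step.** Let $\mathcal U_j^k$ contain the members of $\mathcal U$ that agree with all observations of $u_j$ before episode $k$. The prediction $m_j^k(s,x)$ is a value $v\in[0,1]$ maximizing $\mathrm{Ldim}_\eta\{u\in\mathcal U_j^k:u(s,x)=v\}$.

**Market Step.** Fix $k,h,s$ and write $m_i=m_{h,i}^k(s,\cdot)$.

1. *Slopes.* For a grid point $y\in a\mathbb Z^L\cap[\omega,1-\omega]^L$, consider the cube with vertices $y+a\zeta$, $\zeta\in\{\pm1\}^L$. Coordinate $l$ of $\widehat g_i(y)$ is a median of the difference quotients of $m_i$ along the $2^{L-1}$ edges in direction $l$. If $\widehat g_i(y)^\top(w-y)<-2$ for some $w\in[0,1]^L$, reset $\widehat g_i(y)$ to zero.

2. *Probes.* For a bundle $x$, put $c(x)=(1-\epsilon)x+2\omega\mathbf 1$. A *seed* $(\xi,\zeta)$ is uniform on $[-\rho,\rho]^L\times\{\pm1\}^L$. Let $Y(x)$ be the point of $a\mathbb Z^L$ nearest to $c(x)+\xi$, and put
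$$Z(x)=Y(x)+a\zeta,\qquad G_i(x)=\mathbb E\,\widehat g_i(Y(x)).$$

3. *Local equilibrium.* Put $\widetilde e_i=(1-\epsilon)e_i+\epsilon\kappa\mathbf 1$. Find bundles $x_i$ and prices $p$ in the probability simplex with
$$\sum_ix_i\le\sum_i\widetilde e_i,\qquad x_i\in\arg\max\{G_i(x_i)^\top x':x'\in[0,1]^L,\ p^\top x'\le p^\top\widetilde e_i\}.\tag{2}$$

The market posts $p$ and gives agent $i$ the random bundle $Z_j^k(s):=Z(x_i)$. Prices do not depend on the seeds. Averaging over the seeds, define the predicted welfare and the disagreement probability of a function $u$:
$$\widehat r_h^k(s)=\sum_i\mathbb E\,m_{h,i}^k(s,Z_{h,i}^k(s)),\qquad f_j^k(u,s)=\mathbb P\big(|u-m_j^k|(s,Z_j^k(s))>\tfrac32\eta\big).$$

**Planning Step.** Let $\mathcal P_h^k$ contain the kernels in $\widetilde{\mathcal P}$ whose log-likelihood on earlier step-$h$ transitions is within $\iota_{\mathcal P}$ of the maximum. Let $J_k(P',\pi,r)$ be the expected value of $\sum_hr_h(s_h)$ from $s_1^k$ under kernels $P'$ and policy $\pi$. For a bonus $\Gamma=(\Gamma_h)_{h\in[H]}$, put
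$$\mathrm{OPT}_k(\Gamma)=\max_{\pi,\ P'\in\prod_h\mathcal P_h^k}J_k(P',\pi,\widehat r^k+\Gamma).$$
The planner selects a bonus $\Gamma^k$ and a pair $(\pi^k,P^k)$ attaining $\mathrm{OPT}_k(\Gamma^k)$. There are two options for the bonus.

*Option I (optimism).* Set $\Gamma_h^k=13\sum_if_{h,i}^k(u_{h,i}^k,\cdot)$, where the functions $u_j^k\in\mathcal U_j^k$ jointly maximize $\mathrm{OPT}_k(\Gamma^k)$.

*Option II (sampling).* For $j=(h,i)$, let $\Gamma^k[j,u]$ equal $13NHf_j^k(u,\cdot)$ at step $h$ and zero at other steps. Maintain distributions $w_j^k$ on $\widetilde{\mathcal U}$, initially uniform. Draw $j$ uniformly, draw $u\sim w_j^k$, and set $\Gamma^k=\Gamma^k[j,u]$. After the episode, with $z_j^k$ the bundle allocated, update *every* $j$ by
$$w_j^{k+1}(u)\propto w_j^k(u)\exp\big(\alpha\psi_j^k(u)-I_j^k(u)\big),$$
where $\alpha=\min\{1,\sqrt{\iota_{\mathcal U}/(C_{\rm cov}HK)}\}$ and
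$$\psi_j^k(u)=\frac{\mathrm{OPT}_k(\Gamma^k[j,u])}{14NH}\in[0,1],\qquad I_j^k(u)=\mathbb 1\{|u-m_j^k|(s_h^k,z_j^k)>\tfrac32\eta\}.$$

> **Algorithm 1: `LELM`.** For $k=1,\dots,K$:
> 1. Observe $s_1^k$. Run the prediction, market and planning steps.
> 2. Draw a fresh seed for each $j$ and use it at all states. This fixes a deterministic policy $\nu^k$.
> 3. Execute $(\pi^k,\nu^k)$ and record the utilities and transitions.

### 3.3. Main Theoretical Results for Online Learning

**Theorem 3.1 (Equilibrium and Fair Division).** *Under Assumptions 2.1 and 2.2, Algorithm 1 with either option has the following properties.*

1. *Every allocation is feasible. Every bundle $z_i$ satisfies $p^\top z_i\le p^\top e_i+2\epsilon(\kappa-p^\top e_i)^+$, so it is exactly affordable whenever $e_i\ge\kappa\mathbf 1$.*

2. *We have $M\le\min\{d_{\mathcal U},\log_2|\widetilde{\mathcal U}|\}$ and*
$$\mathbb E\,\mathrm{Regret}_{\rm CE}(K)\le NH(12M+21\epsilon K).$$
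*With probability at least $1-\delta$,*
$$\mathrm{Regret}_{\rm CE}(K)\le NH\big(24M+24\log(1/\delta)+21\epsilon K\big).$$

3. *If the true utilities are strictly increasing in every good, both bounds also hold for $\mathrm{Regret}_{\rm FD}(K)$.*

With the default $\epsilon$, the bound in expectation is $NH(12M+7)$.

**Theorem 3.2 (Joint Optimality).** *Let $R_{\mathcal P}=N\sqrt{d_{\mathcal P}\iota_{\mathcal P}H^3K}\,\log(3NHK)$. Under Assumptions 2.1 and 2.2, with probability at least $1-8\delta$, Option I satisfies*
$$\mathrm{Regret}_{\rm CE,SWM}(K)\le C\Big(R_{\mathcal P}+NH\big(d_{\mathcal U}+\log(3/\delta)+\epsilon K\big)\Big).\tag{3}$$
*With the same probability, Option II satisfies*
$$\mathrm{Regret}_{\rm CE,SWM}(K)\le C\Big(R_{\mathcal P}+N\sqrt{C_{\rm cov}\iota_{\mathcal U}H^3K}+\epsilon NHK\Big).\tag{4}$$

**Theorem 3.3 (Lower Bounds).** *Let $D\ge1$ be an integer. There are two families of MEEs, with known transitions, $L=2$ and Assumption 2.2 satisfied for $\kappa=\frac12$, such that the following hold for every algorithm that allocates feasibly.*

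1. *For $N\ge2$, the first family has strictly increasing linear utilities and $M=d_{\mathcal U}=\log_2|\mathcal U|=D$. On some member,*
$$\mathbb E\,\mathrm{Regret}_{\rm FD}(K)\ge NH\min\{K,D\}/216.$$

2. *The second family has $M=1$, $d_{\mathcal U}=D$ and $|\mathcal U|=C_{\rm cov}=D+1$. On some member,*
$$\mathbb E\,\mathrm{Regret}_{\rm CE,SWM}(K)\ge N(H-1)\min\{K,D\}/2.$$

Regret never exceeds $NHK$. Theorems 3.1 and 3.3 thus determine the minimax fair-division regret as $\Theta(NH\min\{K,D\})$, whether $D$ bounds the Littlestone dimension, the eluder dimension or the log covering number. Part 2 of Theorem 3.3 shows that $d_{\mathcal U}$ in (3) cannot be replaced by $M$ or $\iota_{\mathcal U}$.

The term $R_{\mathcal P}$ is also optimal up to logarithms. For large $K$, Zhou et al. (2021) prove an $\Omega(D\sqrt{H^3K})$ lower bound for $D$-dimensional linear mixture MDPs, using rewards that depend only on the state. Giving that reward to each agent multiplies the bound by $N$, while $d_{\mathcal P},\iota_{\mathcal P}=\widetilde O(D)$.

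**Remark 3.4 (Finite Precision).** Theorem 3.1 survives arbitrary reporting errors of size $\eta/4$. Start from an $\eta/4$-cover of $\mathcal U$, keep the members within $\eta/2$ of all reports, and predict their median. The member nearest to the truth survives, and each prediction error larger than $\eta$ removes at least half of the survivors. The proof uses the predictor only through the number of such errors, so $M$ becomes the binary logarithm of the cover size. Hence $O(\log(KL/\kappa))$ bits per report suffice.

**Remark 3.5 (The Oracle of `MOLM`).** Suppose we drop Assumption 2.2 and instead grant a CE for the envelopes $\sup_{u\in\mathcal U_j^k}u$. Play that CE and plan optimistically for its envelope welfare, which dominates $\sum_i\mathrm{BR}_{h,i}$. For each $j$, the envelope exceeds the observed utility by more than $\epsilon$ at most $d_{\mathcal U}$ times. Lemma A.4 and inequality (5) below then give (3) again. This route does not give Theorem 3.1 or (4).

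## 4. Discussions and Conclusions

With concave utilities, clearing the market costs no more than predicting utility values. The remaining exploration cost belongs to the planner, who must find the valuable states.

Our results are statistical: solving (2) is a fixed-point problem, and we make no claim of polynomial running time. They do not cover noise of constant variance. We also do not know whether the factor $H^{3/2}$ in the second term of (4) is necessary.

## A. Proofs of the Upper Bounds

### A.1. Key Lemmas

Say that $j=(h,i)$ makes a *mistake* in episode $k$ if $|u_j-m_j^k|(s_h^k,z_j^k)>\eta$.

**Lemma A.1 (Mistake Bound).** *Each $j$ makes at most $M$ mistakes, and $M\le\min\{d_{\mathcal U},\log_2|\widetilde{\mathcal U}|\}$.*

*Proof.* Suppose a mistake does not lower $\mathrm{Ldim}_\eta(\mathcal U_j^k)$. Then the subclass with the observed value has full dimension, and so does the subclass with the predicted value. Joining their trees gives a deeper shattered tree, a contradiction. The dimension stays nonnegative because $u_j\in\mathcal U_j^k$.

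The nodes on any path of a shattered tree form an $\eta$-independent sequence, so $M\le d_{\mathcal U}$. The functions at distinct leaves are more than $\eta$ apart, so $2^M\le|\widetilde{\mathcal U}|$. □

**Lemma A.2 (Local Equilibrium).** *For arbitrary predictors $m_i:[0,1]^L\to[0,1]$, system (2) has a solution, and part 1 of Theorem 3.1 holds. Let $u:[0,1]^L\to[0,1]$ be the concave utility of agent $i$, let $Z=Z(x_i)$, and put $\phi=\mathbb P(|u(Z)-m_i(Z)|>2\eta)$. Every possible value $z$ of $Z$ satisfies*
$$\mathrm{BR}_i(p)-u(z)\le12\phi+21\epsilon,\qquad |u(z)-\mathbb E\,m_i(Z)|\le\phi+5\epsilon.$$

**Lemma A.3 (Fair Division).** *For continuous, concave, strictly increasing utilities, $\ell^{\rm FD}\le\ell^{\rm CE}$ at every allocation and price vector.*

**Lemma A.4 (Transition Accuracy).** *Let $\widetilde P_h\in\widetilde{\mathcal P}$ be nearest to $P_h$. Suppose that, before playing episode $k$, the learner chooses $\pi^k$, kernels $P_h^k\in\mathcal P_h^k$, and rewards $r_h^k\ge0$ with $\sum_h\sup_sr_h^k(s)\le NH$. With probability at least $1-5\delta$, we have $\widetilde P_h\in\mathcal P_h^k$ for all $h,k$, and*
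$$\sum_k\big[J_k(P^k,\pi^k,r^k)-J_k(\widetilde P,\pi^k,r^k)\big]\le CR_{\mathcal P}.$$

Lemmas A.2 and A.3 are proved in Appendix C, and Lemma A.4 in Appendix D.

We also use the following fact. If $X_k\in[0,B]$ is adapted to a filtration, then with probability at least $1-\delta$,
$$\sum_k\mathbb E[X_k\mid\text{past}]\le2\sum_kX_k+2B\log(1/\delta).\tag{5}$$
Indeed, $e^{-t}\le1-t/2$ on $[0,1]$, so $\exp\big(\sum_k(\mathbb E[X_k\mid\text{past}]/2-X_k)/B\big)$ is a supermartingale. Now apply Markov's inequality.

### A.2. Proof of Theorem 3.1

Part 1 is contained in Lemma A.2. Put
$$q_j^k(s)=\mathbb P\big(|u_j-m_j^k|(s,Z_j^k(s))>\eta\big),\qquad Q_k=\mathbb E_{\pi^k}\sum_{h,i}q_{h,i}^k(s_h).$$
Lemma A.2 holds for every value of the seeds, and $\phi\le q_j^k(s)$. Hence
$$\mathrm{Regret}_{\rm CE}(K)\le12\sum_kQ_k+21\epsilon NHK.$$
The seeds are drawn after $s_1^k$ and $\pi^k$ are fixed, and they do not affect transitions. Thus $Q_k$ is the conditional expected number of mistakes in episode $k$. Lemma A.1 gives $\mathbb E\sum_kQ_k\le NHM$. By (5), with probability at least $1-\delta$,
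$$\sum_kQ_k\le2NH\big(M+\log(1/\delta)\big).\tag{6}$$
This proves part 2. Lemma A.3 gives part 3. □

### A.3. Proof of Theorem 3.2

**Regret decomposition.** Fix functions $v_j$ with $\|v_j-u_j\|_\infty\le\eta/2$, and put $\Gamma_h^{k,\star}=13\sum_if_{h,i}^k(v_{h,i},\cdot)$. The probability $\phi$ of Lemma A.2 is at most both $f_j^k(v_j,s)$ and $q_j^k(s)$. At every state, under the prices and bundles of $\nu^k$, that lemma gives
$$\sum_i\mathrm{BR}_{h,i}\le\widehat r_h^k+\Gamma_h^{k,\star}+26\epsilon N,\qquad \sum_iu_{h,i}\ge\widehat r_h^k-\sum_iq_{h,i}^k-5\epsilon N.$$

Work on (6) and on the event of Lemma A.4 for $r^k=(\widehat r^k+\Gamma^k)/14$. Replacing $P$ by $\widetilde P$ changes the law of an episode by at most $\delta/K$ in total variation. The benchmark in episode $k$ is therefore at most
$$\mathrm{OPT}_k(\Gamma^{k,\star})+26\epsilon NH+14NH/K.$$
The total expected welfare of the policies played is at least
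$$\sum_k\big[\mathrm{OPT}_k(\Gamma^k)-J_k(P,\pi^k,\Gamma^k)-Q_k\big]-CR_{\mathcal P}-14NH-5\epsilon NHK.$$
Subtracting,
$$\mathrm{Regret}_{\rm CE,SWM}(K)\le T+CR_{\mathcal P}+CNH\big(M+\log(3/\delta)+\epsilon K\big),\tag{7}$$
where
$$T=\sum_k\big[\mathrm{OPT}_k(\Gamma^{k,\star})-\mathrm{OPT}_k(\Gamma^k)+J_k(P,\pi^k,\Gamma^k)\big].$$

**Option I.** Take $v_j=u_j$, so that $\mathrm{OPT}_k(\Gamma^{k,\star})\le\mathrm{OPT}_k(\Gamma^k)$. The term $J_k(P,\pi^k,\Gamma^k)$ is 13 times the conditional expected number of pairs $j$ with $|u_j^k-m_j^k|(s_h^k,z_j^k)>\frac32\eta$.

In each such event, either $j$ makes a mistake or $|u_j^k-u_j|(s_h^k,z_j^k)>\eta/2$. Since $u_j^k$ agrees with $u_j$ on all earlier observations, the points of the second kind form an $\eta/2$-independent sequence. There are thus at most $M+d_{\mathcal U}\le2d_{\mathcal U}$ events for each $j$. By (5), with probability at least $1-\delta$,
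$$T\le26NH\big(2d_{\mathcal U}+\log(1/\delta)\big).$$
With (7), this proves (3).

**Option II.** If $\alpha=1$, then $K\le\iota_{\mathcal U}$ and (4) follows from the trivial bound $NHK$. Assume $\alpha<1$ and take $v_j\in\widetilde{\mathcal U}$. Let $\bar\psi^k$ and $\bar I^k$ be the averages of $\psi_j^k(u)$ and $I_j^k(u)$ over uniform $j$ and $u\sim w_j^k$.

*Step 1: exponential weights.* For $X=\alpha\psi-I\in[-1,1]$, we have $e^X\le1+X+\frac34X^2$ and $X^2\le\alpha^2+I$. Comparing the unnormalized weight of $v_j$ with the total weight gives
$$\sum_k\big[\alpha\psi_j^k(v_j)-I_j^k(v_j)\big]\le\log|\widetilde{\mathcal U}|+\sum_k\mathbb E_{u\sim w_j^k}\big[\alpha\psi_j^k(u)-\tfrac14I_j^k(u)\big]+\alpha^2K.$$
If $I_j^k(v_j)=1$, then $j$ makes a mistake, so $\sum_kI_j^k(v_j)\le M$. Also, $\Gamma^{k,\star}$ is the average over $j$ of $\Gamma^k[j,v_j]$, and $\mathrm{OPT}_k$ is convex. Averaging over $j$ yields
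$$\sum_k\Big[\frac{\mathrm{OPT}_k(\Gamma^{k,\star})}{14NH}-\bar\psi^k\Big]\le\frac{\log|\widetilde{\mathcal U}|+M}{\alpha}+\alpha K-\frac1{4\alpha}\sum_k\bar I^k.\tag{8}$$

*Step 2: decoupling.* Let $\mathbb E_k$ condition on the past and $s_1^k$, before the planner's draw. Let $\varrho_h^{j,u}\le C_{\rm cov}$ be the $\mu_h$-density of $s_h$ under the true kernels when the draw is $(j,u)$. Let $\bar\varrho_h$ be its mean over the draw. For $f\in[0,1]$, the AM–GM inequality gives, with $0/0=0$,
$$\varrho_h^{j,u}f\le\frac{\bar\varrho_hf}{8\alpha}+2\alpha\frac{(\varrho_h^{j,u})^2}{\bar\varrho_h}.$$
Take $f=f_j^k(u,\cdot)$, with $h$ the step of $j$. Integrate against $\mu_h$ and average over the draw. The first term on the right becomes $\mathbb E_k\bar I^k/(8\alpha)$. The second is at most
$$2\alpha\sum_{h}\mathbb E_{j,u}\int\frac{(\varrho_h^{j,u})^2}{\bar\varrho_h}\,d\mu_h\le2\alpha HC_{\rm cov}.$$
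Sum over $k$ and apply (5) to $\bar I^k$. With probability at least $1-\delta$,
$$\sum_k\frac{\mathbb E_kJ_k(P,\pi^k,\Gamma^k)}{14NH}\le\frac1{4\alpha}\sum_k\bar I^k+\frac{\log(1/\delta)}{4\alpha}+2\alpha HC_{\rm cov}K.\tag{9}$$

*Step 3: conclusion.* We have $\mathbb E_k\mathrm{OPT}_k(\Gamma^k)=14NH\bar\psi^k$. Add (8) and (9), and apply the Azuma–Hoeffding inequality to $J_k(P,\pi^k,\Gamma^k)-\mathrm{OPT}_k(\Gamma^k)$. Since $M\le2\iota_{\mathcal U}$, outside a further event of probability $\delta$,
$$T\le CNH\Big(\frac{\iota_{\mathcal U}}\alpha+\alpha HC_{\rm cov}K+\sqrt{K\log(1/\delta)}\Big)\le CN\sqrt{C_{\rm cov}\iota_{\mathcal U}H^3K}.$$
Because $\alpha<1$, this bound also absorbs $NH(M+\log(3/\delta))$ in (7). This proves (4). □

## B. Special Cases

Assume that the true utilities satisfy Assumption 2.2 and are strictly increasing. Unless stated otherwise, $\epsilon=1/(3K)$.

**Finite and linear classes.** A finite class has $M\le\log_2|\mathcal U|$. If $\mathcal U$ lies in a $D$-dimensional linear space, each edge of a shattered tree lowers the affine dimension, so $M\le D$. The expected fair-division regret is then at most $NH(12D+7)$ for all $K,L,\kappa$. Corollary D.2 of Liu et al. (2022) gives $\widetilde O(NHD\sqrt K)$.

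**Capped utilities.** For $L\ge2$ and $\theta\in[0,1]^L$, let
$$u_\theta(s,x)=\tfrac12\min\{1,\theta^\top x\}+\tfrac1{2L}\mathbf 1^\top x.$$
A grid on $\theta$ gives $M=O(L\log(L/\eta))$, so the expected fair-division regret is $O(NHL\log(KL/\kappa))$.

In contrast, let $A$ range over the subsets of $[L]$ of size $\lfloor L/2\rfloor$, with indicator vectors $\mathbf 1_A$. The utilities with parameters $\mathbf 1$ and $\mathbf 1-\mathbf 1_A$ differ by $\frac12$ at $\mathbf 1_A$ and agree at every other $\mathbf 1_{A'}$. At all scales below $\frac12$, the eluder dimension is therefore at least $\binom L{\lfloor L/2\rfloor}$.

**Nonparametric classes.** Suppose the log covering number at scale $t$ is $O(t^{-\gamma})$. For fixed $L$ and $\kappa$, the choice $\epsilon=\frac13K^{-1/(1+6\gamma)}$ gives expected fair-division regret $O(NHK^{6\gamma/(1+6\gamma)})$. This is sublinear for every $\gamma>0$.

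## C. Proofs for Competitive Equilibrium and Fair Division

### C.1. Proof of Lemma A.2

**Existence.** The vector $G_i(x)$ is a finite combination of the vectors $\widehat g_i(y)$, with weights continuous in $x$. The budget set in (2) is compact and convex. It varies continuously with $p$ because $p^\top\widetilde e_i\ge\epsilon\kappa>0$.

Map $(x_1,\dots,x_N,p)$ to the product of the maximizer sets in (2) and the set of simplex vectors $p'$ maximizing $p'^\top\sum_i(x_i-\widetilde e_i)$. By the theorems of Berge and Kakutani, this map has a fixed point. At that point,
$$\max_l\sum_i(x_i-\widetilde e_i)_l=p^\top\sum_i(x_i-\widetilde e_i)\le0,$$
so (2) holds.

**Feasibility and budgets.** Let $\mathcal Q(x)=\{z:\|z-c(x)\|_\infty\le2\rho\}$. By (1), we have $\frac32a\le\rho$, $2\rho\le\omega$ and $4\omega\le\epsilon$. Consequently:

- $Y(x)$ and $Y(x)\pm a\zeta$ lie in $\mathcal Q(x)\subseteq[\omega,1-\omega]^L$.
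- Every point of $\mathcal Q(x)$ equals $(1-\epsilon)x+\epsilon v$ for some $v\in[0,\kappa]^L$.

The supply assumption gives $\sum_i\widetilde e_i\le\sum_ie_i$. Hence
$$\sum_iz_i\le(1-\epsilon)\sum_i\widetilde e_i+\epsilon N\kappa\mathbf 1\le\sum_ie_i.$$
Also,
$$p^\top z_i\le(1-\epsilon)p^\top\widetilde e_i+\epsilon\kappa=p^\top e_i+(2\epsilon-\epsilon^2)(\kappa-p^\top e_i),$$
which gives the budget claim.

From now on we drop the index $i$ and write $Y=Y(x)$.

**Step 1: $u$ is nearly constant on $\mathcal Q(x)$.** Fix a supergradient $g(y)$ of $u$ at each $y\in[\omega,1-\omega]^L$. Since
$$0\le u\big(y-\omega\operatorname{sign}g(y)\big)\le1-\omega\|g(y)\|_1,$$
the function $u$ is $1/\omega$-Lipschitz for $\|\cdot\|_\infty$ on that cube. It thus varies by at most $4\rho/\omega=4\epsilon$ on $\mathcal Q(x)$. Together with $\mathbb E|u(Z)-m(Z)|\le\phi+2\eta\le\phi+\epsilon$, this proves the second inequality of the lemma.

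**Step 2: $u$ is nearly affine on most small cubes.** Put $R=u(Y)+a\,g(Y)^\top\zeta-u(Y+a\zeta)$. For fixed $\zeta$, put $F(y)=u(y+a\zeta)-u(y)$. Concavity gives
$$0\le R\le2u(Y)-u(Y+a\zeta)-u(Y-a\zeta)=F(Y-a\zeta)-F(Y).$$
By Step 1, $|F|\le a/\omega$ at every possible value of $Y$ and of $Y-a\zeta$. These two variables arise by rounding uniform points in cubes of side $2\rho$ that are translates by $a\zeta$. Their laws therefore differ by at most $La/(2\rho)$ in total variation. It follows that
$$\mathbb ER\le\frac{La^2}{\omega\rho}=\epsilon\eta,\qquad\text{so}\qquad\mathbb P(R>\eta)\le\epsilon.$$

**Step 3: the medians recover the supergradient.** Call a vertex $y+a\zeta$ *faulty for $y$* if $R>\eta$ or $|u-m|(y+a\zeta)>2\eta$. Call $y$ *bad* if at least a quarter of its vertices are faulty, and *good* otherwise. By Markov's inequality,
$$\mathbb P(Y\text{ is bad})\le4(\phi+\epsilon).$$

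Let $y$ be good. At each nonfaulty vertex, $m$ is within $3\eta$ of $u(y)+a\,g(y)^\top\zeta$. The edges in a given direction $l$ form a perfect matching of the vertices, so more than half of them have two nonfaulty endpoints. On those edges, the difference quotient is within $3\eta/a=3\epsilon/L$ of $g(y)_l$. The same is therefore true of the median.

Before the reset, we thus have $\|\widehat g(y)-g(y)\|_1\le3\epsilon$. For all $w\in[0,1]^L$,
$$\widehat g(y)^\top(w-y)\ge u(w)-u(y)-3\epsilon\ge-2.\tag{10}$$
In particular, no reset occurs at a good point. At a bad point, the reset rule still ensures $\widehat g(y)^\top(w-y)\ge-2$.

**Step 4: from first-order to global optimality.** Let $x^\star$ attain $\mathrm{BR}(p)$, and put $\Delta=u(x^\star)-u(z)\le1$. The bundle $x'=(1-\epsilon)x^\star$ satisfies $p^\top x'\le p^\top\widetilde e$. Put $W=Y+c(x')-c(x)$, which lies in $\mathcal Q(x')$. Concavity and $u\ge0$ give
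$$u(W)\ge(1-\epsilon)^2u(x^\star)\ge u(x^\star)-2\epsilon.$$
Step 1 gives $u(Y)\le u(z)+4\epsilon$.

By (10), $\widehat g(Y)^\top(W-Y)\ge\Delta-9\epsilon$ when $Y$ is good. When $Y$ is bad, this quantity is at least $-2\ge\Delta-3$. Finally, (2) yields
$$0\ge(1-\epsilon)G(x)^\top(x'-x)=\mathbb E\,\widehat g(Y)^\top(W-Y)\ge\Delta-9\epsilon-12(\phi+\epsilon).$$
This is the first inequality of the lemma. □

### C.2. Proof of Lemma A.3

Endowments are affordable, so $\ell^{\rm SI}\le\ell^{\rm CE}$. Best responses need not be jointly feasible, so $\ell^{\rm PE}$ requires a separate argument. We construct Pareto-efficient allocations whose limit is affordable at $p$.

For $t>0$, Kakutani's theorem gives a feasible allocation $w^t$ and a probability vector $\lambda^t$ on $[N]$ with two properties:

- $w^t$ maximizes $\sum_i(\lambda_i^t+t)u_i(w_i)$ over feasible allocations.
- $\lambda^t$ maximizes $\sum_i\lambda_i\,p^\top(e_i-w_i^t)$ over probability vectors.

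The weights $\lambda_i^t+t$ are positive, so $w^t\in\mathcal{PE}$. Let $(w,\lambda)$ be a subsequential limit as $t\to0$. By continuity, it has both properties with $t=0$.

Let $A$ be the support of $\lambda$. We claim that $\sum_{i\in A}w_i\ge\sum_{i\in A}e_i$. If this fails for some good, a member of $A$ holds less than one unit of it. After emptying the bundles outside $A$, we could feasibly give her more. That would strictly increase $\sum_i\lambda_iu_i(w_i)$, a contradiction.

Hence the savings $p^\top(e_i-w_i)$ have a nonpositive sum over $A$. Each member of $A$ has the largest saving among all agents, so all savings are nonpositive. Their total is nonnegative by feasibility, so all are zero. Thus $u_i(w_i)\le\mathrm{BR}_i(p)$ for every $i$. Along the subsequence,
$$\ell^{\rm PE}\le\lim_{t\to0}\sum_i\big(u_i(w_i^t)-u_i(x_i)\big)^+\le\ell^{\rm CE}.\qquad\square$$

## D. Proof for Transition Estimation: Lemma A.4

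The laws of the whole interaction under $P$ and $\widetilde P$ differ by at most $\delta$ in total variation. The claimed event depends only on the history and $\widetilde P$. It therefore suffices to prove it with probability $1-4\delta$ when transitions follow $\widetilde P$. Write $B=NH$, $d=d_{\mathcal P}$, $\iota=\iota_{\mathcal P}$ and $\chi=\log(3BK)$.

**Step 1: confidence sets.** Let $\mathsf H^2(\mu,\mu')=1-\int\sqrt{d\mu\,d\mu'}$. For fixed $h$ and $P'\in\widetilde{\mathcal P}$, let $\mathsf H_\tau^2(P')$ be this distance between $P'$ and $\widetilde P_h$ at $(s_h^\tau,b_h^\tau)$. Let $\mathsf L_\tau$ be their likelihood ratio at $s_{h+1}^\tau$.

Both $\prod_\tau\mathsf L_\tau$ and $\prod_\tau\sqrt{\mathsf L_\tau}\exp(\mathsf H_\tau^2(P'))$ are nonnegative supermartingales. By Ville's inequality and a union bound, with probability at least $1-2\delta$ they stay below $e^\iota$ for all $h$ and $P'$. On this event,
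$$\widetilde P_h\in\mathcal P_h^k,\qquad \sum_{\tau<k}\mathsf H_\tau^2(P')\le\tfrac32\iota\quad\text{for all }P'\in\mathcal P_h^k.\tag{11}$$

For $V$ with values in $[0,B]$, we also have
$$\Big|\int V\,d(\mu'-\mu)\Big|\le\sqrt{8\operatorname{Var}_\mu(V)\,\mathsf H^2(\mu,\mu')}+2B\,\mathsf H^2(\mu,\mu').\tag{12}$$
To see this, center $V$ under $\mu$, write the difference of densities as $(\sqrt{\mu'}-\sqrt\mu)^2+2\sqrt\mu(\sqrt{\mu'}-\sqrt\mu)$, and apply Cauchy–Schwarz.

**Step 2: counting large errors.** Let $V_h^k\in[0,B]$ be the value of $\pi^k$ under $(P^k,r^k)$, with $V_{H+1}^k=0$. At $(s_h^k,b_h^k)$, define
$$\Delta_h^k=|(P_h^k-\widetilde P_h)V_{h+1}^k|,\qquad(\sigma_h^k)^2=\operatorname{Var}_{\widetilde P_h}(V_{h+1}^k).$$
Put $\mathsf D=\sum_{k,h}\Delta_h^k$ and $\mathsf S=\sum_{k,h}(\sigma_h^k)^2$.

Fix $h$, a set $\mathcal T$ of episodes with $\sigma_h^k\le\sigma$, and $t\in[1/K,B]$. Process the episodes $k\in\mathcal T$ with $\Delta_h^k>t$ in increasing order, starting from a sequence of empty lists. Append $k$ to the first list for which
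$$\sum_{\tau\in\text{list}}\big[(P_h^k-\widetilde P_h)V_{h+1}^\tau(s_h^\tau,b_h^\tau)\big]^2\le t^2.$$
Each list is a $t$-independent sequence for $\mathcal Z_{\mathcal P}$, so it has length at most $d$.

If $k$ skips a list, put $\Lambda=\sum_{\tau\in\text{list}}\mathsf H_\tau^2(P_h^k)$. By (12), $t^2<16\sigma^2\Lambda+8B^2\Lambda^2$, and hence $1/\Lambda\le32\sigma^2/t^2+4B/t$. The lists are disjoint, so (11) bounds the number of lists skipped. We obtain
$$|\{k\in\mathcal T:\Delta_h^k>t\}|\le Cd\iota\big(\sigma^2/t^2+B/t\big).$$
Integrating the minimum of this bound and $|\mathcal T|$ over $t$ gives
$$\sum_{k\in\mathcal T}\Delta_h^k\le1+C\sigma\sqrt{d\iota|\mathcal T|}+Cd\iota B\chi.$$

For each $h$, split the episodes into $O(\chi)$ groups by the dyadic size of $\sigma_h^k$, with one group for $\sigma_h^k\le B/K$. Over all steps and groups, $\sum\sigma^2|\mathcal T|\le4\mathsf S+HB^2$. With $A=d\iota H$, Cauchy–Schwarz gives
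$$\mathsf D\le C\sqrt{A\chi\,\mathsf S}+CAB\chi^2.\tag{13}$$

**Step 3: total variance.** Suppressing $k$, write
$$\sigma_h^2=\big[\widetilde P_h(V_{h+1}^2)-V_{h+1}(s_{h+1})^2\big]+\big[V_{h+1}(s_{h+1})^2-V_h(s_h)^2\big]+\big[V_h(s_h)^2-(\widetilde P_hV_{h+1})^2\big].$$
The second bracket telescopes to a nonpositive number in each episode. By the Bellman equation, the third is at most $2B(r_h(s_h)+\Delta_h)$.

The first bracket is a martingale difference $X\le B^2$ with conditional variance at most $4B^2\sigma_h^2$. Freedman's inequality states that, for fixed $0<\lambda\le B^{-2}$, with probability at least $1-\delta$,
$$\sum X\le\lambda\sum\mathbb E[X^2\mid\text{past}]+\lambda^{-1}\log(1/\delta).$$
Taking $\lambda=1/(8B^2)$ and rearranging gives
$$\mathsf S\le4B^2K+4B\mathsf D+16B^2\iota.$$
Substituting in (13) and solving for $\mathsf D$ yields $\mathsf D\le CB(\sqrt{A\chi K}+A\chi^2)$.

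**Step 4: conclusion.** Telescoping the Bellman equations shows that $J_k(P^k,\pi^k,r^k)-J_k(\widetilde P,\pi^k,r^k)$ is at most the conditional expectation of $\sum_h\Delta_h^k$. By (5), with probability at least $1-\delta$, the sum over $k$ is at most
$$2\mathsf D+2HB\iota\le CB\big(\sqrt{A\chi K}+A\chi^2\big).$$
That sum is also at most $BK$. Since $\min\{K,A\chi^2\}\le\chi\sqrt{AK}$, it is at most $CB\chi\sqrt{AK}=CR_{\mathcal P}$. □

## E. Proofs of the Lower Bounds: Theorem 3.3

In both families, every agent owns $(\frac12,\frac12)$.

### E.1. Fair Division

The contexts are $c\in[D]$ and stay fixed within an episode. For $\theta\in\{1,2\}^D$, let
$$u_\theta(c,x)=\tfrac34x_{\theta_c}+\tfrac14x_{3-\theta_c}.$$
At a point $(c,x)$, two such functions either agree or differ by $|x_1-x_2|/2$. An independent sequence therefore contains at most one point per context. The points $(c,(1,0))$ are shattered. Hence $M=d_{\mathcal U}=\log_2|\mathcal U|=D$.

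Draw $\theta$ uniformly and independently for each $(h,i)$, and start episode $k\le\min\{K,D\}$ in context $k$. Fix such an episode and a step. Call $\theta_k$ the agent's *type*. The types are independent of the allocation $x$, so $\mathbb E\sum_iu_i(x_i)\le N/2$. Let $n$ be the size of the smaller type class. Pairing the agents shows that $\mathbb En\ge\lfloor N/2\rfloor/2\ge N/6$.

Let $w$ be any Pareto-efficient allocation. Write $\gamma_i=u_i(w_i)-\frac12$, and let $t_i$ be agent $i$'s amount of her preferred good minus her amount of the other. Both goods are fully allocated and have equal supply. So the $t_i$ have the same sum over the two classes, and for either class $A$,
$$\sum_i\gamma_i=\tfrac12\sum_{i\in A}t_i.$$

In at least one class $A$, every agent holds either none of her less preferred good or a full unit of her preferred good. Otherwise, two agents of opposite types could both gain by a swap. For $i\in A$, the number $t_i/4$ equals $u_i(w_i)/3$ or $1-u_i(w_i)$. In both cases, $t_i\ge0$ and $t_i/4\ge\frac16-|\gamma_i|$. Therefore
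$$\sum_i|\gamma_i|\ge\sum_i\gamma_i\ge\max\Big\{0,\ \frac n3-2\sum_i|\gamma_i|\Big\}.$$
This gives $\sum_i|\gamma_i|\ge n/9$, and then $\sum_i\gamma_i^+\ge n/18$.

Since $u_i(e_i)=\frac12$, we also have
$$\sum_i\gamma_i^+\le\sum_i\big(u_i(w_i)-u_i(x_i)\big)^++\ell^{\rm SI}+\sum_i\big(u_i(x_i)-\tfrac12\big).$$
Take the infimum over $w$ and then expectations, to get $2\,\mathbb E\ell^{\rm FD}\ge N/108$. Sum over the $H\min\{K,D\}$ steps. Later losses are nonnegative, and some realization of the types attains the average. □

### E.2. Joint Optimality

There are $D+1$ contexts, and the planner's action selects the next one. The class $\mathcal U$ consists of the indicators of single contexts, which do not depend on the bundle. Observing the value 1 identifies the function, so $M=1$. Any $D$ distinct contexts form an independent sequence, and no longer one exists, so $d_{\mathcal U}=D$. The uniform measure gives $C_{\rm cov}=D+1$.

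For each step $h$, draw a context $c_h$ uniformly and independently, and give every agent its indicator as utility. Missing $c_h$ at a step $h\ge2$ costs $N$.

Fix such an $h$, and condition on the learner's randomness and on all other $c_{h'}$. Until it first visits $c_h$, the learner tries a fixed sequence of contexts at step $h$. It therefore visits $c_h$ in episode $k$ with probability at most $k/(D+1)$. The expected regret is at least
$$N(H-1)\sum_{k\le\min\{K,D\}}\Big(1-\frac k{D+1}\Big)\ge\frac{N(H-1)\min\{K,D\}}2.\qquad\square$$
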